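# On the optimal rate of randomized gradient methods for convex problems with a Lipschitz Hessian and curvature bounded only at a solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function on an $n$-dimensional Euclidean space from exact values and gradients. Its Hessian is $L$-Lipschitz and has norm at most $H$ at some solution lying within distance $R$ of the starting point. Given $L,H,R$, a randomized method reaches accuracy $\varepsilon$ with constant probability in $O(\mathcal N\ln(2n\mathcal N))$ calls, where
$$\mathcal N=1+\Big(\frac{HR^2}{\varepsilon}\Big)^{1/2}+\Big(\frac{HLR^5}{\varepsilon^2}\Big)^{2/9}+\Big(\frac{LR^3}{\varepsilon}\Big)^{10/27}.$$
If $n$ exceeds a fixed polynomial in $\mathcal N$, every randomized method needs $\Omega(\mathcal N)$ calls. For $H=0$ the optimal randomized exponent in polynomially large dimension is therefore $10/27$, while deterministic methods need exponent at least $2/5$.

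## 1. Introduction

Convergence estimates for first-order methods usually involve a global Lipschitz constant of the objective or of its gradient [2, 3]. This constant can be far larger than its value near the solution. Methods with normalized steps avoid it. By a lemma of Nesterov [2], their error depends only on the growth of the objective around a solution $x_*$ (see also [6]). In [5] this lemma was combined with Polyak's switching between productive and non-productive steps [4], in order to treat functional constraints.

Stonyakin, Alkousa and Titov [1, Corollary 4] applied this approach to objectives with an $L$-Lipschitz Hessian. In the Euclidean setup, with a 1-Lipschitz constraint, their error after $N$ steps is of order
$$\frac{\|\nabla f(x_*)\|R}{N^{1/2}}+\frac{\|\nabla^2f(x_*)\|_{F}R^2}{N}+\frac{LR^3}{N^{3/2}}.\tag{1.1}$$
Their optimality argument concerns the cost of the nonsmooth constraint. It leaves open how many evaluations of the *objective* are needed when its curvature is bounded at the solution only.

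Let $\|\nabla^2f(x_*)\|\le H$. The best bound for this class that we know from the literature is $O((H+LR)R^2/N^2)$, given by the fast gradient method [2]. It gains nothing from $H\ll LR$. A quadratic growth bound at the solution, with no further smoothness, allows only the rate $1/N$ [7]. Faster rates for flat objectives [8], and accelerated rates under generalized smoothness [9, 10], assume that the Hessian is controlled at every point by the gradient or by the function gap. For methods that evaluate Hessians, the lower bound is $LR^3/N^{7/2}$ [11].

The present paper gives three results.

First, we construct a randomized method whose error after $N$ calls is, up to logarithmic factors in $n$ and $N$,
$$\frac{HR^2}{N^2}+\frac{\sqrt{HLR^5}}{N^{9/4}}+\frac{LR^3}{N^{27/10}}.\tag{1.2}$$
The method works in the Euclidean norm and must be given $L,H,R$. It allows any known closed convex feasible set, and only calls to the objective are counted. It extends the accelerated level scheme [14, 15] by cuts that keep the iterates where the curvature is small. These cuts come from a symmetrized form of the sharpness-aware objective of [16].

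Second, we prove that no randomized method improves on (1.2) by more than a constant factor when $n\ge CN^{84}$, even without constraints. The oracle is exact and the queries are unrestricted. We use Wishart matrices, following Braverman, Hazan, Simchowitz and Woodworth [18], and the trace of their inverse, as in [19]. The new elements are a hard function in which a preconditioning matrix is one of the variables, and a lower bound for queries that solve linear systems.

Third, we show that randomization is necessary for (1.2). For $H=0$ and $n\ge CN$, deterministic methods cannot beat $LR^3/N^{5/2}$. By comparison, on the standard Lipschitz class randomization does not change the order of the rate in high dimension [13]. The gain recently found in [12] for gradient-norm minimization on the standard smooth class is a constant factor.

Section 2 states the problem and gives auxiliary facts. Section 3 describes the method. Section 4 proves the rate and its optimality. Section 5 treats strongly convex problems by restarts, and Section 6 compares the method with deterministic ones.

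## 2. Problem statement and basic notions

Let $E$ be an $n$-dimensional Euclidean space. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Consider the problem
$$f(x)\to\min_{x\in Q},\tag{2.1}$$
where $Q$ is a known closed convex set, for example $Q=\{x\in X: g(x)\le0\}$. A point $x^0\in Q$ is given.

For $L,R>0$ and $H\ge0$, the class $\mathcal F(L,H,R)$ consists of the convex $f\in C^2(E)$ such that

* $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in E$;
* some solution $x_*$ of (2.1) satisfies $\|x_*-x^0\|\le R$ and $\|\nabla^2f(x_*)\|\le H$.

The solution need not be unique. Put $f_*=f(x_*)$. An oracle call returns $f(x)$ and $\nabla f(x)$ at any chosen $x\in E$. Other computations, including projections onto subsets of $Q$, are not counted. A randomized method chooses its queries and its output as measurable functions of a random seed and the previous answers.

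Passing to $f(x^0+Rx)/(LR^3)$, we assume in the proofs that $L=R=1$ and $x^0=0$. For the upper bound we also intersect $Q$ with the unit ball, so that $\|\nabla^2f\|\le H+2$ on $Q$.

For a unit vector $e$ and $\rho>0$ put
$$h(x)=\|\nabla^2f(x)\|,\quad h_e(x)=\langle\nabla^2f(x)e,e\rangle,\quad f_{\rho,e}(x)=\tfrac12\big(f(x+\rho e)+f(x-\rho e)\big).$$
The function $f_{\rho,e}$ is convex, and Taylor's formula gives
$$\Big|f_{\rho,e}(x)-f(x)-\frac{\rho^2}2h_e(x)\Big|\le\frac{\rho^3}6,\qquad\|\nabla f_{\rho,e}(x)-\nabla f(x)\|\le\frac{\rho^2}2.\tag{2.2}$$

Convexity carries the curvature bound at $x_*$ much farther than the Lipschitz condition alone does.

**Lemma 1.** *Let $x\in Q$, $\Delta>0$, $f(x)-f_*\le\Delta$ and $x_t=x+t(x_*-x)$. Then*
$$h(x_t)\le\frac{H+8\Delta^{1/3}}t,\qquad0<t\le1.$$

*Proof.* For $\theta\in[1/2,1]$ we have $x_{\theta t}=\theta x_t+(1-\theta)x$, so
$$f_{\rho,e}(x_{\theta t})\le\theta f_{\rho/\theta,e}(x_t)+(1-\theta)f(x).$$
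On $[x,x_*]$ the values of $f$ lie in $[f_*,f_*+\Delta]$. Hence (2.2) gives
$$h(x_{\theta t})\le h(x_t)/\theta+2\Delta/\rho^2+5\rho/3.$$
Take $\rho=\Delta^{1/3}$. The function $a(t)=t\,h(x_t)$ then satisfies $a(\theta t)\le a(t)+4\theta t\Delta^{1/3}$. Apply this along $t,2t,\dots,2^kt,1$, where $2^kt\in(1/2,1]$, and use $a(1)\le H$. ∎

We also need the power method with a random start (cf. [17]).

**Lemma 2.** *Let $v\in Q$, $\rho>0$ and $\gamma\in(0,1)$. With $C\ln(2n/\gamma)$ calls one can find a unit vector $e$ such that, with probability at least $1-\gamma$,*
$$h_e(v)\ge\tfrac12h(v)-\rho.\tag{2.3}$$

*Proof.* Let $M=\nabla^2f(v)+\rho I$. With probability at least $1-\gamma$, a uniform unit vector $\zeta$ has a component of size at least $\gamma/\sqrt n$ along a top eigenvector of $M$. Choose $k$ with $(3/4)^{2k}n/\gamma^2\le1/9$. Then $e=M^k\zeta/\|M^k\zeta\|$ has at most $1/9$ of its squared norm on eigenvalues below $\frac34\|M\|$. Thus $h_e(v)\ge\frac23h(v)-\frac13\rho$.

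For a unit vector $u$, the quotient $(\nabla f(v+\eta u)-\nabla f(v))/\eta$ is within $\eta/2$ of $\nabla^2f(v)u$. Since $\rho I\preceq M\preceq(H+2+\rho)I$, a small $\eta$ depending only on $H,\rho,k$ changes $h_e(v)$ by less than $\frac23\rho$. ∎

## 3. A randomized algorithm with productive and non-productive steps

For $0<\Delta\le H+2$ put
$$\lambda=H+8\Delta^{1/3},\quad\rho=\max\{\lambda,(\lambda^4\Delta)^{1/9}\},\quad t=\lambda/\rho,\quad\tau=\sqrt{\Delta/\rho}.\tag{3.1}$$
These parameters satisfy
$$\Delta\le\rho^3/512,\qquad2\tau\le\rho,\qquad\tau\le\rho^2/t^2,\qquad\tau\le t\le1.\tag{3.2}$$
The first two inequalities follow from $\rho\ge8\Delta^{1/3}$, and the third from $\rho^9\ge\lambda^4\Delta$. The inequality $\tau\le t$ means $\Delta\rho\le\lambda^2$. We always have $\Delta\le\lambda$, which settles the case $\rho=\lambda$. If $\rho>\lambda$, then $\lambda^5<\Delta\le\lambda$. In that case $\lambda<1$, $\rho<1$ and $\Delta\rho\le\lambda^3\le\lambda^2$.

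The method maintains a closed convex set $Z\subset Q$. Let $z(Z)$ be its point nearest to the origin. The iterate moves toward $z(Z)$ by the fraction $\tau$, but curvature is tested farther ahead, at the fraction $t$. By Lemma 1, $t$ is large enough for the direction toward $x_*$ to pass this test.

**Algorithm 1** (one run). *Input:* $\bar x\in Q$, $\Delta$, and a level $\ell$.

Set $x=\bar x$ and $Z=Q$. If $Z$ ever becomes empty, stop and report this. Otherwise repeat the following until $\lceil3/\tau\rceil$ productive steps have been made, and output $x$.

1. Put $z=z(Z)$ and $y=x+\tau(z-x)$. Intersect $Z$ with $\{u:f(y)+\langle\nabla f(y),u-y\rangle\le\ell\}$.
2. Put $v=x+t(z(Z)-x)$ and find $e$ by Lemma 2. Let $\alpha$ be the linearization of $f_{\rho,e}$ at $v$. Intersect $Z$ with $\{u:\alpha(x+t(u-x))\le f(x)+\rho^3\}$.
3. Put $z^+=z(Z)$ and $v^+=x+t(z^+-x)$. If $\|v^+-v\|>\rho/2$, return to line 2.
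4. Put $x^+=x+\tau(z^+-x)$. If $f(x^+)\le(1-\tau)f(x)+\tau(\ell+\Delta/16)$, set $x=x^+$ (a *productive* step). Otherwise keep $x$ (a *non-productive* step).

To control curvature we use the convex function
$$\varphi(x)=\rho^{-3}\max_{\|e\|=1}\big(f_{\rho,e}(x)-f_*\big).$$
By (2.2), for $x\in Q$,
$$h(x)\le\big(2\varphi(x)+\tfrac13\big)\rho,\qquad\varphi(x)\le\frac{f(x)-f_*}{\rho^3}+\frac{h(x)}{2\rho}+\frac16.\tag{3.3}$$

**Lemma 3.** *Suppose that $f(\bar x)-f_*\le\Delta/2$, $h(\bar x)\le40\rho$ and $\ell\le f(\bar x)$, and that (2.3) holds at every execution of line 2. Then:*

1. *if $\ell\ge f_*$, the set $Z$ never becomes empty;*
2. *each line is executed at most $C/\tau$ times;*
3. *the output, if there is one, satisfies $h(x)\le25\rho$.*

*Proof.* The test in line 4 keeps $f(x)\le f(\bar x)+\Delta/16\le f_*+\Delta$.

1) If $\ell\ge f_*$, the cut in line 1 retains $x_*$. Lemma 1 gives $h(x_t)\le\lambda/t=\rho$. Therefore $\alpha(x_t)\le f_{\rho,e}(x_t)\le f(x)+\rho^3$, and line 2 retains $x_*$ as well. This proves the first claim.

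2) We show that $\varphi(v^+)\le11$ whenever line 4 is reached. At that moment $\|v^+-v\|\le\rho/2$. By (2.2), Taylor's formula and (2.3),
$$\alpha(v^+)\ge\Big(f(v^+)-\frac{\rho^2}8h(v)-\frac{\rho^3}{48}\Big)+\frac{\rho^2}2h_e(v)-\frac{\rho^3}6-\frac{\rho^3}4\ge f(v^+)+\frac{\rho^2}8h(v)-\rho^3.$$
On the other hand, the last cut gives $\alpha(v^+)\le f(x)+\rho^3\le f_*+\frac32\rho^3$. Hence
$$\big(f(v^+)-f_*\big)+\frac{\rho^2}8h(v)\le\frac52\rho^3.$$
Both terms are nonnegative, and $h(v^+)\le h(v)+\rho/2$. So (3.3) gives $\varphi(v^+)\le10+\frac14+\frac16<11$.

3) We have $x^+=(1-\tau/t)x+(\tau/t)v^+$, and $\varphi(\bar x)\le21$ by (3.3). By convexity, after $k$ productive steps $\varphi(x)\le11+10(1-\tau)^k$. Thus $h(x)\le43\rho$ throughout, and $h(x)\le25\rho$ at the end.

4) The segment $[y,x^+]$ lies within $2\tau\le\rho$ of $x$, so $h\le44\rho$ on it. The linearization of $f$ at $y$ is at most $f(x)$ at $x$ and at most $\ell$ at $z^+$. Since $\rho\tau^2=\Delta$,
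$$f(x^+)\le(1-\tau)f(x)+\tau\ell+22\Delta\|z^+-z\|^2.$$
A non-productive step therefore has $\|z^+-z\|^2>\tau/352$. At each return from line 3, the squared displacement of $z(Z)$ exceeds $\rho^2/(4t^2)\ge\tau/4$.

For nonempty closed convex sets $Z'\subset Z$,
$$\|z(Z')-z(Z)\|^2\le\|z(Z')\|^2-\|z(Z)\|^2.$$
As $\|z(Z)\|\le1$, there are at most $352/\tau$ non-productive steps and at most $4/\tau$ returns. ∎

**Algorithm 2.** Set $\Delta=H+2$ and
$$\bar x=\arg\min_{u\in Q}\Big\{\langle\nabla f(0),u\rangle+\frac{H+2}2\|u\|^2\Big\}.$$
While $\Delta>\varepsilon$, perform the following stage. Then output $\bar x$.

1. Run Algorithm 1 with $\ell=f(\bar x)-\Delta/4$. If $Z$ becomes empty, run it again with $\ell=f(\bar x)$.
2. Replace $\bar x$ by the output of the run, and $\Delta$ by $\frac34\Delta$.

## 4. Estimates of the convergence rate and their optimality

Put
$$\mathcal N=1+(HR^2/\varepsilon)^{1/2}+(HLR^5/\varepsilon^2)^{2/9}+(LR^3/\varepsilon)^{10/27}.$$

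**Theorem 1.** *Let $f\in\mathcal F(L,H,R)$ with $L,H,R$ known, and let $\varepsilon>0$, $\gamma\in(0,1)$. With probability at least $1-\gamma$, Algorithm 2 returns $\bar x\in Q$ with $f(\bar x)-f_*\le\varepsilon$ within $C\mathcal N\ln(2n\mathcal N/\gamma)$ oracle calls.*

*Proof.* Assume first that (2.3) always holds. We check that every stage starts with $f(\bar x)-f_*\le\Delta/2$ and $h(\bar x)\le40\rho$. For the first stage both follow from $h\le H+2$ on $Q$.

If the first run of a stage finishes, the test in line 4 gives
$$f(x)\le f(\bar x)-\tfrac3{16}(1-e^{-3})\Delta\le f_*+\tfrac38\Delta.$$
If instead $Z$ becomes empty, then $f(\bar x)-f_*<\Delta/4$ by Lemma 3. The second run then finishes, with $f(x)\le f(\bar x)+\Delta/16\le f_*+\frac38\Delta$. The next value of $\rho$ is at least $(3/4)^{1/3}\rho$, so the bound $h(x)\le25\rho$ gives the second invariant.

From one stage to the next, $1/\tau=\sqrt{\rho/\Delta}$ grows by a factor of at least $(4/3)^{1/3}$. At the last stage $\Delta>\varepsilon$, so
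$$1/\tau\le(\lambda/\Delta)^{1/2}+\lambda^{2/9}\Delta^{-4/9}\le C\mathcal N.$$
Hence at most $C\mathcal N$ lines are executed in total. Apply Lemma 2 with failure probability $\gamma/(C\mathcal N)$ and take a union bound. The method is stopped if it exceeds the stated number of calls. ∎

**Theorem 2.** *Let $L,R>0$, $H\ge0$, $N\ge1$, $n\ge CN^{84}$ and $Q=E$. For every randomized method making at most $N$ calls there is $f\in\mathcal F(L,H,R)$ on which, with probability at least $1/2$, the output $\hat x$ satisfies*
$$f(\hat x)-f_*\ge c\Big(\frac{HR^2}{N^2}+\frac{\sqrt{HLR^5}}{N^{9/4}}+\frac{LR^3}{N^{27/10}}\Big).$$

The hard function is built from an ill-conditioned quadratic on a hidden $d$-dimensional subspace. We take its Moreau envelope with a matrix parameter $\Phi$ and make $\Phi$ a variable. When $\Phi$ is a large multiple of the projector onto the subspace, the curvature is small. But each call reveals only a bounded number of directions in the subspace, so a method cannot find such a $\Phi$ in time.

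### 4.1. Two auxiliary constructions

Here and in Section 6, "bounded" means bounded by an absolute constant. A dot, or the symbol $D$, denotes differentiation along an arbitrary fixed direction.

Call a pair $(s,P)$ *admissible* if the following conditions hold.

* The function $s$ is convex and $C^3$ on the whole space, with bounded third derivative. Its first two derivatives are bounded on $U=\{s<5\}$.
* The function $P$ is convex and $C^3$ on $U$, and is bounded there together with its first three derivatives.
* On $U$ we have $(DP)^2\le C(D^2P+D^2s)$.

For a fixed $s$, the sum of two admissible functions $P$ is admissible.

The main example is $P=\frac12\langle(I+\Psi)^{-1}w,w\rangle$, where the vector $w$ and the symmetric matrix $\Psi$ are affine with bounded derivatives. Suppose that on $U$ the vector $w$ is bounded, $\Psi\succeq-\frac12I$, and $\|\dot w\|^2\le D^2s$. With $a=(I+\Psi)^{-1}w$ and $\zeta=\dot w-\dot\Psi a$, we have
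$$DP=\tfrac12\langle a,\dot w+\zeta\rangle,\qquad D^2P=\langle(I+\Psi)^{-1}\zeta,\zeta\rangle.\tag{4.1}$$
The Cauchy–Schwarz inequality gives $\langle a,\zeta\rangle^2\le2P\,D^2P$. The required derivatives are bounded because $\|(I+\Psi)^{-1}\|\le2$. So this $P$ is admissible.

**Lemma 4.** *There are smooth functions $\beta,\chi$, depending only on the admissibility constants, such that for every admissible pair*
$$F=\beta(s)P+\chi(s)$$
*is convex on the whole space and has bounded third derivative. Here $0\le\beta\le1$, $\beta=1$ on $(-\infty,2]$ and $\beta=0$ on $[3,\infty)$. The function $\chi$ is convex, vanishes on $(-\infty,1]$, and has $\chi(2)>1$.*

*Proof.* Take $\beta$ to be the square of a smooth cutoff, so that $\beta'^2\le C\beta$. Take $\chi''$ to be a large multiple of a smooth function that is positive on $(1,4)$ and zero elsewhere.

Convexity needs checking only where $2\le s\le3$. There
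$$D^2F=\beta D^2P+2\beta'Ds\,DP+(\beta''P+\chi'')(Ds)^2+(\beta'P+\chi')D^2s.$$
By admissibility, $2|\beta'Ds\,DP|\le\beta D^2P+D^2s+C(Ds)^2$. Thus $D^2F\ge0$ once the multiple is large enough. The third derivative is bounded on $\{s\le4\}$ by the chain rule. On $\{s\ge4\}$ the function $F$ is affine in $s$. ∎

Suppose now that $P$ attains its minimum $P_*\le0$ at a point $z_*$ with $s(z_*)<1$. Then $F\ge P_*+\chi(s)$, so $z_*$ minimizes $F$, and $F=P$ near $z_*$. For $0<\delta\le1$ put $\Sigma=\{F\le P_*+\delta\}$. On $\Sigma$,
$$s<2,\qquad P\le P_*+\delta,\qquad\chi(s)\le\delta.\tag{4.2}$$

**Lemma 5.** *Suppose also that $\|\nabla^2P\|\le C\delta^{1/3}$ on $\Sigma$. Then there is a convex function $\widetilde F$ with bounded third derivative that equals $F$ outside $\Sigma$. It attains its minimum $P_*+\delta/2$ at $z_*$, and $\nabla^2\widetilde F(z_*)=0$.*

*Proof.* The functions $\chi',\chi''$ are nonnegative and Lipschitz. Integrating them over an interval ending at a given point shows that $\chi\ge c\chi'^2$ and $\chi\ge c\chi''^3$. By (4.2), it follows that $\|\nabla^2F\|\le M:=C\delta^{1/3}$ on $\Sigma$.

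A gradient step of size $1/M$ from a point of $\Sigma$ stays in $\Sigma$ and lowers $F$ by at least $\|\nabla F\|^2/(2M)$. Hence $\|\nabla F\|\le C\delta^{2/3}$ on $\Sigma$.

Let $\sigma$ be smooth and convex, with $\sigma=1/2$ on $(-\infty,0]$ and $\sigma(u)=u$ for $u\ge1$. Put $\widetilde F=P_*+\delta\sigma((F-P_*)/\delta)$. Then
$$D^3\widetilde F=\sigma'D^3F+3\delta^{-1}\sigma''DF\,D^2F+\delta^{-2}\sigma'''(DF)^3$$
is bounded. The Hessian at $z_*$ vanishes because $\sigma'(0)=\sigma''(0)=0$. ∎

### 4.2. A quadratic that stays hard under resolvent queries

Exact answers can carry information in arbitrarily small perturbations. The following lemma controls this information.

**Lemma 6.** *Let a random vector $\xi$ have density $\varrho$ on an open convex set $\Omega$. We observe in turn the solutions $o_1,\dots,o_m$ of linear systems $B_k(\xi)o_k=c_k(\xi)$. The maps $B_k,c_k$ are affine in $\xi$ and are chosen measurably from the earlier observations. Each $B_k$ is invertible on $\Omega$.*

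*Given the observations, let $\mathcal A=\{\xi':B_k(\xi')o_k=c_k(\xi')\text{ for all }k\}$. Then the conditional law of $\xi$ has a density $\varrho\,\omega$ on $\mathcal A\cap\Omega$, where*
$$\frac{\omega(\xi)}{\omega(\xi')}\le\prod_k(1+\|\Theta_k\|)^{\operatorname{rank}\Theta_k},\qquad\Theta_k=B_k(\xi')^{-1}\big(B_k(\xi)-B_k(\xi')\big).$$

*Proof.* By induction it suffices to treat one observation, on the affine space left by the earlier ones. The map $o(\xi)=B(\xi)^{-1}c(\xi)$ is rational, and its level sets are affine sections of $\Omega$. Differentiating the system shows that its differential is $o'(\xi)=B(\xi)^{-1}M$, where the linear map $M$ depends only on the value $o(\xi)$.

Thus the rank of $o'$ is constant on each level set, and it takes its maximal value $j$ almost everywhere. The image of the set of rank $j$ is a countable union of $j$-dimensional manifolds. By the coarea formula [21, 3.2.22], the conditional density on a level set is proportional to the previous density divided by $J(\xi)$, the product of the nonzero singular values of $o'(\xi)$.

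On one level set, $o'(\xi')=(I+\Theta)o'(\xi)$. The matrix $I+\Theta$ is the identity on $\ker\Theta$, so at most $\operatorname{rank}\Theta$ of its singular values exceed 1. Hence $J(\xi')\le(1+\|\Theta\|)^{\operatorname{rank}\Theta}J(\xi)$. ∎

Let $d$ be large, $\nu=d^{42}$ and $4\le T\le d^{1/5}$. The symbol $o(\cdot)$ now refers to $d\to\infty$, uniformly in $T$ and in the method. We write $\Pi_V$ and $\Pi_V^\perp$ for the orthogonal projectors onto $V$ and $V^\perp$.

Let $A=G^\top G$, where $G$ is a standard Gaussian $(d+2)\times d$ matrix. We use two standard facts [22, §3.2].

* Each diagonal entry of $A^{-1}$ has the law of $1/\chi_3^2$, whose mean is 1.
* Fix a subspace $V$ of dimension $k$. Given $A\Pi_V$, the Schur complement $\widetilde A$ of the $V$-block has the law of $A$ with $d$ replaced by $d-k$. Moreover, $\operatorname{tr}(\Pi_V^\perp A^{-1})=\operatorname{tr}\widetilde A^{-1}$.

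Put $W=A/(10d)$. Let $S$ be an independent $\nu\times d$ matrix with independent $N(0,1/\nu)$ entries. With probability $1-o(1)$,
$$\|W\|<\tfrac12,\qquad\|S^\top S-I\|\le d^{-15}.\tag{4.3}$$
From now on, $W$ and $S$ are conditioned on the weaker events $0\prec W\prec I$ and $\|S\|<4$. Put $b=Te_1/(10d)$ and
$$q(x)=\tfrac12\langle WS^\top x,S^\top x\rangle-\langle b,S^\top x\rangle,\qquad x\in\mathbb R^\nu.$$

A *resolvent query* is a pair $(x,\Phi)$, where $\Phi$ is a symmetric $\nu\times\nu$ matrix with $\Phi\succeq-\frac1{32}I$ and $\|\Phi\|_F\le d$. The answer is the solution $p$ of
$$p=\nabla q(x-\Phi p),$$
together with the value $q(x-\Phi p)$. To a query we associate
$$u=x-\Phi p,\quad y=S^\top u,\quad\pi=Wy-b,\quad K=S^\top\Phi S,\quad\Psi=W^{1/2}KW^{1/2}.$$
Then $p=S\pi$ and $q(u)=\frac12\langle\pi-b,y\rangle$. Also $K,\Psi\succeq-\frac12I$ and $\|K\|\le16d$. The matrix
$$(I+WK)^{-1}=I-W^{1/2}(I+\Psi)^{-1}W^{1/2}K\tag{4.4}$$
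has norm at most $Cd$. In particular, the answer exists and is unique.

**Lemma 7.** *Let a deterministic strategy make $m\le d/4$ adaptive resolvent queries, and let $V=\operatorname{span}\{y_k,\pi_k:k\le m\}$. Then*
$$\mathbb E\operatorname{tr}(\Pi_VA^{-1})\le2m+o(d).$$

*Proof.* 1) We first show that, with probability $1-o(1)$,
$$\|\Pi_V^\perp K_k\|\le d^{-5}\quad\text{for all }k.\tag{4.5}$$
Fix $W$ and apply Lemma 6 to $\xi=S$. The observation $(y_k,p_k)$ determines the answer and solves
$$y+S^\top\Phi_kp=S^\top x_k,\qquad p-SWy=-Sb.$$
As a last observation we add $S\Pi_V$, for which $B=I$. Eliminating $p$ and using (4.4) gives $\|B_k^{-1}\|\le Cd^2$. Hence $\|\Theta_k\|\le Cd^3$ and $\operatorname{rank}\Theta_k\le2d$. The weight $\omega$ therefore varies by a factor of at most $(Cd^3)^{2dm}\le e^{d^3}$.

Let $Y=\operatorname{span}\{u_k\}$ and $S_1=\Pi_Y^\perp S\Pi_V^\perp$. On $\mathcal A$ the matrix $S_0=S-S_1$ is fixed and $S_1$ is free. Consider first the unweighted, untruncated Gaussian law on $\mathcal A$. Under it, $S_1$ is a fresh Gaussian block.

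If the actual $S$ satisfies (4.3), then $\|S_0\|\le2.2$, so this law gives probability at least $1/2$ to $\|S\|<4$. Under the same law, $\|S_1\|_F^2-\dim V^\perp$ and all entries of $S_1^\top\Phi_k(S_0+S_1)$ are Gaussian polynomials of degree at most two. Their $L^2$-norms are at most $Cd/\sqrt\nu=Cd^{-20}$. Here we use $\|\Phi_k\|_F\le d$ and $|\operatorname{tr}(\Pi_Y^\perp\Phi_k)|\le d\sqrt\nu$.

Such a polynomial exceeds $\theta$ times its $L^2$-norm in absolute value with probability at most $Ce^{-c\theta}$ [23, Theorem 6.7]. So all these quantities are at most $d^{-15}$ in absolute value, except with probability $e^{-d^4}$. Under the true conditional law, the exceptional probability is at most $2e^{d^3-d^4}$.

Together with (4.3), this gives
$$\|\Pi_YS\Pi_V^\perp\|_F^2=\|S\Pi_V^\perp\|_F^2-\|S_1\|_F^2\le2d^{-14}.$$
Now (4.5) follows from
$$\Pi_V^\perp K_k=S_1^\top\Phi_kS+(\Pi_YS\Pi_V^\perp)^\top\Phi_kS.$$

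2) Next fix $S$ and apply Lemma 6 to $\xi=W$. The observation $\pi_k$ solves
$$(I+WK_k)\pi=WS^\top x_k-b.$$
It determines $y_k=S^\top x_k-K_k\pi_k$ and the answer. We add $W\Pi_V$ as a last observation, so that $\mathcal A=\{W':W'\Pi_V=W\Pi_V\}$.

The event (4.5) is determined by $S$ and the observations. On this event, any $W',W''\in\mathcal A\cap\Omega$ satisfy
$$\|(W'-W'')K_k\|=\|(W'-W'')\Pi_V^\perp K_k\|\le d^{-5}.$$
Hence $\omega$ varies by a factor of at most $(1+Cd^{-4})^{dm}=1+o(1)$.

On $\mathcal A$ we have $W=W_0+0\oplus\widetilde A/(10d)$, where $W_0$ is fixed and $0\preceq W_0\preceq W$. If the actual $W$ satisfies (4.3), then $\|W_0\|<1/2$. In that case the truncation $W\prec I$ removes only $o(1)$ of the Wishart mass on $\mathcal A$. So, with probability $1-o(1)$, the conditional law of $\widetilde A$ is within $o(1)$ in total variation of its Wishart law.

3) Truncate the diagonal entries of $\widetilde A^{-1}$ at a level that tends to infinity slowly enough. Since $\dim V\le2m$, step 2 gives
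$$\mathbb E\operatorname{tr}(\Pi_V^\perp A^{-1})\ge(1-o(1))(d-2m).$$
We conditioned on an event of probability $1-o(1)$, so $\mathbb E\operatorname{tr}A^{-1}\le(1+o(1))d$. Subtracting the first bound from the second proves the lemma. ∎

### 4.3. The hard function

Put $r=T\sqrt d$, $y_*=W^{-1}b=TA^{-1}e_1$ and $q_*=\min q=-\frac12\langle b,y_*\rangle$. With probability at least $0.9$, (4.3) holds and
$$\operatorname{tr}A^{-1}\le Cd,\qquad(A^{-1})_{11}\le C,\qquad\|A^{-1}e_1\|^2\ge cd.\tag{4.6}$$
The first two bounds follow from Markov's inequality. For the third, write $A^{-1}e_1=(A^{-1})_{11}(1,-\theta)$, where $\theta$ is the vector of regression coefficients of the first column of $G$ on the others. Given the other columns, $\theta$ is Gaussian with covariance the inverse of their Gram matrix. So $\|\theta\|^2$ has the law of $\chi^2_{d-1}/\chi^2_4$.

Call this event $\mathcal G$. On $\mathcal G$, the Cauchy–Schwarz inequality gives
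$$cr\le\|y_*\|\le Cr,\quad W\succeq cd^{-2}I,\quad-1\le q_*\le0,\quad\|\Pi_Vy_*\|^2\le CT^2\operatorname{tr}(\Pi_VA^{-1}).\tag{4.7}$$
We assume $\mathcal G$ in the rest of this subsection.

The variable is $z=(x,\Phi)$, with $\|z\|^2=\|x\|^2+\|\Phi\|_F^2$. Put
$$z_*=\big(S(S^\top S)^{-1}y_*,\ 4TSS^\top\big),$$
and choose an absolute constant $C_0$ with $\|z_*\|<C_0r$.

Fix a smooth convex function $\psi$ with bounded second and third derivatives, such that $\psi=0$ on $[0,\infty)$ and $\psi(-1/32)\ge6$. With $K,\Psi$ as above and $w=W^{1/2}(S^\top x-y_*)$, define
$$s=q(x)+\operatorname{tr}\psi(\Phi)+\frac{\|z\|^2}{C_0^2r^2},\qquad P_0=q_*+\tfrac12\langle(I+\Psi)^{-1}w,w\rangle,$$
$$v=\frac{\langle S^\top x,y_*\rangle}{\|y_*\|^2}-\frac12+\frac1T\ln\Big(\frac1d\operatorname{tr}e^{-K}\Big),\qquad P=P_0+\frac{T^2}d\,v_+^4,$$
where $v_+=\max\{v,0\}$. The last term forces $K$ to be large at nearly optimal points.

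*Admissibility.* On $U=\{s<5\}$ we have $\Phi\succ-\frac1{32}I$, $\|z\|\le3C_0r\le d$ and $\|w\|^2=2(q-q_*)\le12$.

The function $\operatorname{tr}\psi(\Phi)$ is convex. In an eigenbasis of $\Phi$, its second and third derivatives in a direction $X$ are sums of the terms $X_{ij}^2$ and $X_{ij}X_{jk}X_{ki}$, weighted by divided differences of $\psi'$ [24, §V.3]. They are therefore at most $C\|X\|_F^2$ and $C\|X\|_F^3$ in absolute value. Its gradient is bounded on $U$ because $\psi'^2\le C\psi$. So $s$ has the required properties. Since $D^2s\ge\|\dot w\|^2$, the function $P_0$ is admissible by the main example.

The function $v$ is convex and bounded above on $U$. Its first three derivatives are bounded, because Duhamel's formula and Hölder's inequality give $|D^k\operatorname{tr}e^{-K}|\le\|\dot K\|^k\operatorname{tr}e^{-K}$. Moreover, $(Dv_+^4)^2\le CD^2v_+^4$ on $U$. Thus $(s,P)$ is admissible. Let $F$ be the function from Lemma 4.

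*Curvature.* Since $W^{1/2}(I+\Psi)^{-1}W^{1/2}=(W^{-1}+K)^{-1}$, we have on $U$
$$P_0-q_*\ge cd^{-2}\|S^\top x-y_*\|^2.\tag{4.8}$$
By (4.1), $D^2P_0=\langle(W^{-1}+K)^{-1}\theta,\theta\rangle$, where now $\theta=S^\top\dot x-\dot KW^{1/2}a$ and $\|\theta\|\le C\|\dot z\|$. As $T^2/d\le1/T$, it follows that
$$\|\nabla^2P\|\le C/T\quad\text{at all points of }U\text{ with }K\succeq\tfrac T8I.\tag{4.9}$$
At $z_*$ we have $w=0$, $K\succeq TI$, $v<0$ and $s<1$. Hence $z_*$ minimizes $F$, with $P_*=q_*$ and $\|\nabla^2F(z_*)\|\le C/T$.

*The set $\Sigma$.* Take $\delta=c_1T^2/d$ with a small absolute constant $c_1$. By (4.2), (4.7) and (4.8), on $\Sigma$ we have $v\le1/8$ and
$$\langle S^\top x,y_*\rangle\ge\tfrac78\|y_*\|^2.\tag{4.10}$$
The definition of $v$ then gives $K\succeq(T/4-\ln d)I$ on $\Sigma$.

If $T=d^{1/5}$, then $\delta=c_1T^{-3}$, and (4.9) holds on all of $\Sigma$. For this $T$, Lemma 5 provides a function $\widetilde F$ with $\nabla^2\widetilde F(z_*)=0$.

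### 4.4. Proof of Theorem 2

Let $p$ be the answer to the resolvent query $(x,\Phi)$. Substitution shows that $p=SW^{1/2}(I+\Psi)^{-1}w$ and
$$P_0=q(x-\Phi p)+\tfrac12\langle\Phi p,p\rangle,\qquad\nabla_xP_0=p,\qquad\nabla_\Phi P_0=-\tfrac12pp^\top.$$
Thus two resolvent queries give the value and gradient of $F_0=\beta(s)P_0+\chi(s)$. The first is $(x,0)$, which gives $s$ and $\nabla s$. The second is $(x,\Phi)$, and it is needed only if $s<5$. On $\mathcal G$ this second query is always allowed. If it is not allowed, the simulation answers zero.

Fix the seed of the method and run it against $F_0$. Make one more query $(x,0)$ at its output. This is a strategy with $m\le2N+1$ queries. Let $c_2>0$ be a small absolute constant, and take $d=C_1N$ with $C_1$ large. By Lemma 7, Markov's inequality and (4.7), with probability at least $0.8$ the event $\mathcal G$ holds and
$$\|\Pi_Vy_*\|\le c_2r.\tag{4.11}$$

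Assume this, and let $z=(x,\Phi)$ be a query or the output. If $s(z)\ge5$, then $F=F_0$ near $z$ and $z\notin\Sigma$. If $s(z)<5$, then $S^\top x\in V$ and $\|S^\top x\|\le Cr$. For small $c_2$, (4.11) gives
$$\langle S^\top x,y_*\rangle\le\tfrac14\|y_*\|^2.$$
Hence $v\le-\frac14+\frac1{2T}<0$, so again $F=F_0$ near $z$. Also $z\notin\Sigma$, by (4.10).

The runs on $F_0$, on $F$ and, when $T=d^{1/5}$, on $\widetilde F$ therefore coincide. On $F$ and on $\widetilde F$ the error is at least $\delta/2$. Averaging over the seed yields an instance in $\mathcal G$ on which this happens with probability at least $0.8$.

Now rescale to $f(z)=F(C_0rz)/(Cr^3)$, and likewise for $\widetilde F$, so that $L=R=1$. The Hessian at the solution has norm at most $C/(T^2\sqrt d)$, and the error is at least
$$\frac{cT^2}{d\,r^3}=\frac c{Td^{5/2}}.$$
It suffices to obtain the largest of the three terms of the theorem.

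1. The function $\widetilde F$ with $T=d^{1/5}$ has zero Hessian at the solution. It gives the error $cd^{-27/10}$ for every $H\ge0$.
2. For $H>0$, choose $T$ so that $C/(T^2\sqrt d)=H$. If $4\le T\le d^{1/5}$, the function $F$ gives the error $c\sqrt H\,d^{-9/4}$. If $T>d^{1/5}$, the middle term is at most a constant times the last term. If $T<4$, it is at most a constant times the first.
3. The quadratic $cHq(C_0rx)/r^2$ belongs to $\mathcal F(1,H,1)$, and its oracle uses only queries with $\Phi=0$. By (4.7) and (4.11), the output satisfies $q(x)-q_*\ge cd^{-2}\|\Pi_V^\perp y_*\|^2\ge cr^2/d^2$. This gives the error $cH/d^2$.

The dimension used is $\nu+\nu(\nu+1)/2\le CN^{84}$. The function ignores any further coordinates. ∎

**Remark 1.** For $C\mathcal N^{84}\le n\le\mathcal N^{O(1)}$, Theorems 1 and 2 determine the number of calls up to a factor $O(\ln\mathcal N)$. The middle term of (1.2) dominates when $N^{-9/10}\le H/(LR)\le N^{-1/2}$. We have not optimized the exponent 84, and we do not know whether the logarithm is necessary.

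## 5. On restarts for strongly convex problems

Suppose in addition that $f$ is $\mu$-strongly convex on $Q$, with $\mu$ known, and let $\varepsilon<\mu R^2/2$. We use the restart schedule of [1]. Put
$$\hat p=\Big\lceil\log_2\frac{\mu R^2}{2\varepsilon}\Big\rceil,\qquad R_p^2=2^{-p}R^2.$$
For $p=1,\dots,\hat p$, let $x^p$ be the output of Algorithm 2 started at $x^{p-1}$, with radius $R_{p-1}$, accuracy $\mu R_p^2/2$ and failure probability $\gamma/\hat p$.

**Corollary 1.** *Under these assumptions, $f(x^{\hat p})-f_*\le\varepsilon$ with probability at least $1-\gamma$. The number of calls is at most $C\mathcal M\ln(2n\mathcal M/\gamma)$, where*
$$\mathcal M=\Big(1+\sqrt{H/\mu}\Big)\hat p+\Big(\frac{HLR}{\mu^2}\Big)^{2/9}+\Big(\frac{LR}\mu\Big)^{10/27}.$$

*Proof.* On $Q$ we have $f(x)-f_*\ge\frac\mu2\|x-x_*\|^2$. So if all restarts succeed, induction gives $\|x^p-x_*\|\le R_p$. At restart $p$ the quantity $\mathcal N$ is at most
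$$C\Big(1+\sqrt{H/\mu}+(HLR_p/\mu^2)^{2/9}+(LR_p/\mu)^{10/27}\Big).$$
The last two terms decrease geometrically in $p$. Summing the bounds of Theorem 1 proves the claim. ∎

## 6. Comparison with deterministic methods

Lemmas 4 and 5 also show that the random start in Lemma 2 cannot be replaced by any deterministic device.

**Theorem 3.** *Let $N\ge1$, $n\ge CN$ and $Q=E$. For every deterministic method making at most $N$ calls there is $f\in\mathcal F(L,0,R)$ on which its error is at least $cLR^3/N^{5/2}$.*

*Proof.* 1) Let $J=\lceil(N+1)^{1/3}\rceil$ and $m=J^2$. There are $J^3$ variables, ordered in blocks $u_{j,1},\dots,u_{j,m-1},t_j$ for $j=1,\dots,J$. Put
$$t_0=3J,\qquad u_{j,0}=t_{j-1}/\sqrt m,\qquad u_{j,m}=t_j/\sqrt m.$$
Let $w_j=(u_{j,i-1}-u_{j,i})_{i=1}^m$, and let $\bar w_j$ be $w_j$ with its mean subtracted from each entry. Then
$$\|\bar w_j\|^2=\|w_j\|^2-(t_{j-1}-t_j)^2/m^2.\tag{6.1}$$

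Extend $\kappa(t)=2t-2\ln(1+t)$ from $t\ge-1/2$ to a smooth convex function on $\mathbb R$ with bounded first three derivatives. It satisfies $\kappa(t)\ge\max\{0,t-1\}$. With $\psi$ as in Section 4.3, define
$$s=\sum_{j=1}^J\big(\|w_j\|^2+\psi(t_j)\big),\qquad P=\sum_{j=1}^J\Big(\frac{\|\bar w_j\|^2}{1+t_{j-1}}+\frac{\kappa(t_{j-1}-t_j)}{m^2}\Big).$$

The first part of $P$ is twice the main example of Section 4.1, with diagonal $\Psi$. The second part is convex with bounded derivatives. By (6.1), its value is at most $C\sum_j\|w_j\|/m\le C\sqrt s$. Its first derivative is at most $C\sum_j\|\dot w_j\|/m\le C\sqrt{D^2s}$ in absolute value. So the pair $(s,P)$ is admissible.

2) Both $s$ and $P$ vanish at the point $z_*$ with all $t_j=3J$ and all $u_{j,i}=3J/\sqrt m$. Its norm is at most $CJ^{3/2}$.

Take $\delta=J/m^2=J^{-3}$. On $\Sigma$ we have $\sum_j\kappa(t_{j-1}-t_j)\le J$. Hence $t_0-t_j\le2J$, that is, $t_j\ge J$ for all $j$. By (4.1), $\|\nabla^2P\|\le C/J=C\delta^{1/3}$ on $\Sigma$.

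Lemma 5 now gives a function $\widetilde F$ with zero Hessian at $z_*$. Every point with $t_J=0$ lies outside $\Sigma$ and has error at least $\delta/2$.

3) We claim that if all coordinates from the $k$-th onward vanish, then all partial derivatives of $s$ and $P$ from the $(k+1)$-st onward vanish. For $s$, and for the variables $u_{j,i}$, this follows from the chain structure and (6.1). For $t_j$, suppose that $u_{j,m-1}$ and all later coordinates are zero. Then, on $U$,
$$\frac{\partial P}{\partial t_j}=\frac1{m^2}\Big(\frac{2t_{j-1}}{1+t_{j-1}}-\kappa'(t_{j-1})\Big)=0.$$
This proves the claim, and the same property follows for $F$ and $\widetilde F$.

4) Apply the standard resisting oracle [3, 20] in dimension $n\ge J^3+N+1$. Choose the $k$-th coordinate axis orthogonal to the earlier axes and to the first $k$ queries. Choose the axes after the $N$-th orthogonal also to all queries and to the output. By step 3, the $k$-th answer involves only the first $k$ axes, so these choices are consistent.

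Since $J^3>N$, the output has $t_J=0$. After rescaling to $L=R=1$, its error is at least
$$c\,\delta/J^{9/2}=cJ^{-15/2}\ge cN^{-5/2}.\qquad∎$$

Thus, for $H=0$, $L=R=1$ and $n$ of order $\varepsilon^{-2/5}$, deterministic methods need $\Omega(\varepsilon^{-2/5})$ calls. Algorithm 2 needs only $O(\varepsilon^{-10/27}\ln(1/\varepsilon))$.
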